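# The exact pruning threshold of nearest neighbor cluster trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-NN cluster tree is pruned by reconnecting components that merge within a depth $\tilde\epsilon$. How small can $\tilde\epsilon$ be before spurious clusters appear? The best general guarantee asks for $2\sigma$, where $\sigma$ is the sup-norm error of the density estimate.

We show that in dimension $d\ge2$ there is a sharp threshold at $\kappa\sigma$, and we find the exponent of the number of spurious leaves below it. The constant $\kappa$ solves a capacity problem and does not depend on the density. It is at most $1.07$ in the plane and tends to $1$ exponentially fast in $d$. Just above the threshold, the tree has no spurious clusters and still recovers broad modes across valleys of depth only $(\kappa-1)\sigma$. This resolution limit is also exact.

## 1. Introduction

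Kpotufe and von Luxburg (2011) estimate the cluster tree of a density $f$ by deleting the vertices of a $k$-NN graph in order of estimated density. They then prune the tree: components at level $\lambda$ are reconnected if they meet at level $\lambda-\tilde\epsilon$. They give sufficient conditions on $\tilde\epsilon$ for removing false clusters and for keeping true ones. We ask where these two transitions really occur.

The natural unit is the largest error of the density estimate. To first order this is $\sigma=F\sqrt{2\ln(n/k)/k}$, where $F=\sup f$. Noise can raise a peak by $\sigma$ and lower a pass by $\sigma$, which suggests pruning at $2\sigma$. The same reasoning then promises to recover modes across valleys of depth $4\sigma$.

Our first result is that the true threshold is $\kappa\sigma$, with $\kappa$ only slightly larger than $1$. When $d\ge2$, a path can go around a spot where the estimate is too low. A long spurious branch therefore needs a peak that is completely surrounded by a moat of low values, and the peak and moat must come from a single rare fluctuation. The cheapest such fluctuation determines $\kappa$.

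Our second result shows why the difference between $2$ and $\kappa$ matters. Noise lifts a broad true mode by the full $\sigma$, while it hardly moves the level at which a broad valley is crossed. Such a mode survives exactly when its valley is deeper than $\tilde\epsilon-\sigma$. Lowering $\tilde\epsilon$ from $2\sigma$ to $\kappa\sigma$ thus improves the resolution by the factor $1/(\kappa-1)$. This factor exceeds $14$ for $d=2$ and $39$ for $d=3$, and it grows exponentially in $d$.

Both results are first-order asymptotics for $k\gg\ln n$. They do not supply finite sample constants.

### 1.1 Related work

The cluster tree formalism is due to Hartigan (1981), and Chaudhuri and Dasgupta (2010) proved rates for a practical estimator. The guarantees of Kpotufe and von Luxburg (2011) need $\tilde\epsilon\ge23\sigma$ and valleys of depth at least $93\sigma$. Chaudhuri et al. (2014) and Jiang and Kpotufe (2017) prune under weaker regularity, again with sufficient conditions only. The factor $2$ comes from the stability of persistence. It underlies persistence-based clustering (Chazal et al., 2013) and the bootstrap rules of Fasy et al. (2014) and Kim et al. (2016). We know of no earlier sharp threshold for this pruning rule.

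Wang et al. (2019) show that cluster tree estimation has the same minimax rate as sup-norm density estimation. Their worst case includes narrow features, so it does not conflict with our result on broad modes. Bobrowski et al. (2017) find the order of the longest-lived noise cycle in a different filtration, that of random geometric complexes.

Two ideas in our analysis have precedents. The local fluctuations of an empirical measure are known to fill out a Hilbert ball (Deheuvels and Mason, 1992; Mason, 2004). Lemmas 2 and 3 are versions of this fact, proved here in the form we need. Minimum energy problems are known to govern unlikely shapes of Gaussian excursion sets, including holes (Adler et al., 2014; Adler and Samorodnitsky, 2017). Our constant is of this type, with a further optimization over the shape of the moat.

## 2. Preliminaries

The sample $\mathbf X=\{X_i\}_{i=1}^n$ is i.i.d. from a density $f$ on $\mathbb R^d$. Balls are closed unless stated otherwise, $v_d$ is the volume of the unit ball, and CC means path-connected component. An event holds *whp* if its probability tends to $1$.

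**Definition 1 ($k$-NN graphs).** Let $r_{k,n}(x)$ be the distance from $x$ to its $k$-th nearest point of $\mathbf X\setminus\{x\}$. Given $\theta_n>0$, the $k$-NN graph joins $x,x'\in\mathbf X$ when $|x-x'|\le\theta_n\max\{r_{k,n}(x),r_{k,n}(x')\}$. The mutual graph uses the minimum instead. We write $G_n$ for either one. The usual graphs have $\theta_n=1$.

### 2.1 Cluster tree

The clusters of $f$ are the CCs of the sets $\{f\ge\lambda\}$, $\lambda>0$. The number of modes, $M(f)$, is the largest number of pairwise disjoint clusters.

## 3. Algorithm

We study the procedure of Kpotufe and von Luxburg unchanged. Put
$$f_n(x)=\frac{k}{n\,v_d\,r_{k,n}(x)^d},$$
and let $G_n(\lambda)$ be the subgraph of $G_n$ induced by the points with $f_n\ge\lambda$.

### Pruning

The *nodes* at level $\lambda$ partition the vertices of $G_n(\lambda)$. If $\lambda>\tilde\epsilon$, two vertices share a node when they are connected in $G_n(\lambda-\tilde\epsilon)$. Otherwise all vertices share one node.

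A *leaf* is an inclusion-minimal node. Its vertices have a common value of $f_n$, and we choose one of them as its *top*. If $x,x'$ are tops of different leaves and $f_n(x)\le f_n(x')$, then
$$f_n(x)>\tilde\epsilon\quad\text{and}\quad x,x'\text{ are disconnected in }G_n(f_n(x)-\tilde\epsilon).\tag{1}$$

## 4. Results Overview

The density may depend on $n$. The constants $d\ge2$, $F$, $L$, $\alpha\in(0,1]$, $\beta$ and $\theta$ do not.

- **(A.1)** $f\le F$.
- **(A.2)** $|f(x)-f(x')|\le L|x-x'|^\alpha$ for all $x,x'$.
- **(A.3)** $\theta_n\to\theta\in[0,\infty)$, $\;k\theta_n^d/\ln n\to\infty$, and $k\le n^\beta$ with $\beta<2\alpha/(3\alpha+d)$.

Apart from its two endpoints, this is the range of $k$ treated by Kpotufe and von Luxburg. We write
$$N=n/k,\qquad u=\sqrt{2\ln N/k},\qquad \sigma=Fu,\qquad\tilde\epsilon=t\sigma,$$
where $t>0$ is fixed.

Let $\langle\varphi,\psi\rangle=v_d^{-1}\int\varphi\psi$, with norm $\|\cdot\|$. Let $B_y$ be the indicator of $B(y,1)$, so that $\|B_y\|=1$. For a probability measure $\nu$ put $B_\nu=\int B_y\,d\nu(y)$.

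**Definition 2 (Moats and the pruning constant).** The *moat* of a bounded open set $U$ is $\mathcal M_\theta(U)=\{y\notin U:\operatorname{dist}(y,U)\le\theta\}$. Define
$$\kappa=\kappa_d(\theta)=\sup_{U\ni0}\ \min_{\nu}\ \|B_0-B_\nu\|,$$
where $\nu$ ranges over probability measures on $\mathcal M_\theta(U)$.

**Theorem 1 (Pruning threshold).** *Assume (A.1)–(A.3) and fix $\eta>0$.*

*(a) Let $t>\kappa$. Then whp the pruned tree has at most $M(f)$ leaves, and the following holds for all distinct nodes $A_n,A_n'$ at a common level. With $\lambda=\min_{A_n\cup A_n'}f$, no CC of $\{f\ge\lambda-(t-1-\eta)\sigma\}$ meets both nodes.*

*(b) Let $t<\kappa$ and $\sup f\to F$. Then whp*
$$N^{1-t^2/\kappa^2-\eta}\ \le\ \#\text{leaves}\ \le\ M(f)+N^{1-t^2/\kappa^2+\eta}.$$

For $\eta<t-1$, part (a) contains the pruning guarantee of Kpotufe and von Luxburg, which is the statement about $\{f\ge\lambda\}$. The threshold is the same for both graphs. Since less pruning never gives fewer leaves, part (b) also shows that a choice $\tilde\epsilon\asymp F/\sqrt k$, as in their experiments, eventually gives at least $N^{1-o(1)}$ leaves.

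For recovery we use their notion of separation.

**Definition 3 (Separated sets).** $A$ and $A'$ are $(\epsilon,\rho)$-*separated* if some set $S$ meets every path between them, and $f\le\inf_{A\cup A'}f-\epsilon$ on $B(x,\rho)$ for every $x\in S$.

**Theorem 2 (Recovery).** *Assume (A.1)–(A.3) and fix $\eta,\rho,\lambda_0>0$. Whp the following holds for all sets $A,A'$ that each contain a ball of radius $\rho$ and have $\lambda=\inf_{A\cup A'}f\ge\lambda_0$. If they are $(\epsilon,\rho)$-separated for some positive*
$$\epsilon\ge(t-\lambda/F+\eta)\,\sigma,$$
*then the pruned tree has two disjoint nodes, one meeting $A$ and the other meeting $A'$.*

At the top density level the two theorems match. An example for the next statement is a flat-topped bump cut by a groove of fixed width and depth $s\sigma$.

**Corollary 1 (Resolution limit).** *Let $t>\kappa$ and $s>0$. Suppose that $A,A'$ each contain a ball of radius $\rho$, are $(s\sigma,\rho)$-separated, and have $\inf_{A\cup A'}f\to F$. Suppose also that any two points $x,x'$ are joined by a path in $\{f\ge\min(f(x),f(x'))-s\sigma\}$. Then whp the tree has one leaf if $s<t-1$, and at least two if $s>t-1$.*

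*Proof.* If $s<t-1$, Theorem 1(a) forbids two nodes at any level. If $s>t-1$, apply Theorem 2. ∎

So the best resolution among settings that remove all spurious clusters is $(\kappa-1)\sigma$. To evaluate it, let $K(s)=\langle B_0,B_y\rangle$ for $|y|=s$, and let $\omega,\omega'$ be independent uniform unit vectors.

**Theorem 3 (Value of the constant).**

*(a) The function $\kappa_d$ is continuous and nonincreasing, and*
$$\frac1{(3+\theta)^d-1}\ \le\ \kappa_d(\theta)^2-1\ \le\ \min\Big\{\theta^{-d},\ \tfrac12\big(\tfrac34\big)^{(d-1)/2}\Big\}.$$

*(b) For $\theta=0$ a sphere is an optimal moat, and*
$$\kappa_d(0)^2=\max_{s>0}\ \big[\,1-2K(s)+\mathbb E\,K(s|\omega-\omega'|)\,\big].$$

For $d=3$ the formula becomes
$$\kappa_3(0)^2=1+\max_{1\le s\le2}\Big[\frac1{5s^2}-\frac{(2-s)^2(4+s)}8\Big],$$
so $\kappa_3(0)\approx1.0251$. Numerical evaluation for $d=2$ gives $\kappa_2(0)\approx1.067$. For the usual graphs, then, $1.03<\kappa_2(1)<1.07$ and $1.007<\kappa_3(1)<1.026$. We do not know whether spherical shells are optimal when $\theta>0$.

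## 5. Analysis

Theorem 2 follows from Lemmas 2–4. Lemmas 5 and 6 give Theorem 1(a) and the upper bound in Theorem 1(b). The lower bound is proved in Section 5.3. Section 5.4 proves Theorem 3 and uses none of the earlier sections. Constants may depend on any fixed parameter, but not on $n$ or $f$.

Put
$$r(x)=\Big(\frac{k}{nv_df(x)}\Big)^{1/d},\qquad r_0=\Big(\frac{k}{nv_dF}\Big)^{1/d}\le r(x).$$
By (A.3), $u\to0$, $u\sqrt k\to\infty$ and $\ln N\asymp\ln n$. Also $(k/n\sigma)^{\alpha/d}=O\big((k^{3/2}/n)^{\alpha/d}\big)=o(k^{-1/2})$. Hence, for fixed $c,R>0$,
$$|f(y)-f(x)|=o(\sigma)\quad\text{uniformly over } f(x)\ge c\sigma,\ |y-x|\le R\,r(x).\tag{2}$$

For fixed $c>0$, let $\mathcal Z_c$ be a maximal $r_0$-separated subset of $\{f\ge c\}$. The balls of radius $r_0/3$ around its points are disjoint and have mass of order $1/N$, so $|\mathcal Z_c|=O(N)$. The *local coordinates* at $z\in\mathcal Z_c$ are $y=(x-z)/r(z)$. Define
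$$\xi_z(\varphi)=\frac1{ku}\Big(\sum_{i=1}^n\varphi\Big(\frac{X_i-z}{r(z)}\Big)-k\langle\varphi,1\rangle\Big).$$

Suppose $\varphi$ has values and support bounded by fixed constants, and $\|\varphi\|\le\tau$. By (2), the sum has mean $k\langle\varphi,1\rangle+o(ku)$ and variance at most $(1+o(1))k\tau^2$. Since $u\to0$, Bernstein's inequality gives, for fixed $s,\tau>0$,
$$\mathbb P\big(\xi_z(\varphi)\ge s\big)\le N^{-s^2/\tau^2+o(1)}.\tag{3}$$

### 5.1 Maintaining Separation

We begin with three sampling lemmas, whose proofs are in the appendix.

**Lemma 1 (Coarse estimates).** *There is $C_0$ such that, for all fixed $\eta,c,\delta>0$, whp:*

*(a) $|f_n(x)-f(x)|\le C_0uf(x)+\eta\sigma$ for all $x\in\mathbf X$.*

*(b) Every ball $B(x,\delta\theta_nr(x))$ with $f(x)\ge c\sigma$ contains a sample point.*

*(c) Let $P$ be a path in $\{f\ge c\sigma\}$ between two sample points. If $G_n(\lambda)$ contains all sample points of $\bigcup_{y\in P}B(y,\delta r(y))$, then it connects the ends of $P$.*

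**Lemma 2 (Linearization).** *Fix $c,R,\eta>0$. Let $\delta>0$ be sufficiently small, and let $T\ni0$ be a finite $\delta/4$-net of $B(0,R)$. Whp, for all $z\in\mathcal Z_c$, $w\in T$ and $|y-w|\le\delta$,*
$$|\xi_z(B_w)|\le1+\eta,\qquad \big|f_n(z+r(z)y)-f(z)\big(1+u\,\xi_z(B_w)\big)\big|\le\eta\sigma .$$

Use Lemma 1(a) where $f$ is below a small constant, and Lemma 2 with (2) elsewhere. This shows that for every $\eta>0$, whp
$$\max_{x\in\mathbf X}|f_n(x)-f(x)|\le(1+\eta)\sigma.\tag{4}$$

The next lemma says that every fluctuation of norm less than one occurs somewhere.

**Lemma 3 (Occurrence).** *Fix $c,R,\eta,\rho>0$, a finite $T\subset B(0,R)$, and $g$ with $\|g\|<1$. Take any ball of radius $\rho$ inside $\{f\ge c\}$. Whp it contains at least $N^{1-\|g\|^2-o(1)}$ points $z\in\mathcal Z_c$, with disjoint windows $B(z,(R+1)r(z))$, such that*
$$|\xi_z(B_w)-\langle g,B_w\rangle|\le\eta\quad\text{for all }w\in T.$$

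Call a sample point *$\eta$-deviant* if $|f_n(x)-f(x)|>\eta\sigma$. Deviant points can be numerous, but they occur only in small, isolated groups.

**Lemma 4 (Islands).** *For every $\eta>0$ there are $c,R>0$ such that the following holds whp, with $\Lambda=(2F/c)^{1/d}$ and $D=4(\theta+1)\Lambda$. Every $\eta$-deviant point has $f\ge2c$. There are finitely many disjoint balls, called islands, each of diameter at most $Rr_0$ and contained in $\{f\ge c\}$, such that $B(x,Dr_0)$ lies in an island for every $\eta$-deviant $x$.*

*Proof.* Lemma 1(a), with accuracy $\eta/2$, gives the first claim for $c=\eta F/(4C_0)$. Fix an integer $m>\max\{1,4/\eta^2\}$.

We claim that whp no ball of radius $4mDr_0$ contains $m$ deviant points at mutual distances at least $Dr_0$. Given such points, choose $z\in\mathcal Z_c$ within $r_0$ of one of them. In local coordinates they lie in $B(0,8mD+1)$ and are at least $4$ apart. Apply Lemma 2 with accuracy $\eta/3$, together with (2). The nearest net points $w_1,\dots,w_m$ are centers of disjoint unit balls, and $|\xi_z(B_{w_i})|\ge\eta/2$.

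For suitable signs, $\varphi=\sum_i\pm B_{w_i}$ therefore has $\xi_z(\varphi)\ge m\eta/2$ and $\|\varphi\|^2=m$. By (3) this has probability at most $N^{-m\eta^2/4+o(1)}=o(1/N)$. There are $O(N)$ choices of $z$ and boundedly many of $\varphi$, which proves the claim.

Now take a maximal set of deviant points at mutual distances at least $Dr_0$, and put a ball of radius $2Dr_0$ around each. We use the standard ball-merging construction: whenever two balls intersect, replace them by a ball that contains both and whose radius is the sum of theirs.

A ball formed from $j$ original balls has radius $2jDr_0$. The first one with $j\ge m$ would have $j<2m$, contradicting the claim. So the process ends with disjoint balls of diameter at most $Rr_0$, where $R=4mD$. Each contains a deviant point, and hence lies in $\{f\ge c\}$ by (2). ∎

#### 5.1.1 Identifying Modes

*Proof of Theorem 2.* Put $\lambda_n=\lambda(1+u)-\eta\sigma/3$. We first find sample points $x\in A$ and $x'\in A'$ with $f_n\ge\lambda_n$.

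Consider the balls of radius $\rho/3$ that are centered on a fixed fine lattice and contained in $\{f\ge\lambda_0\}$. There are boundedly many, since that set has volume at most $1/\lambda_0$. Each of $A,A'$ contains the $\rho/3$-neighborhood of one of them. Apply Lemma 3 to all these balls, with $g=(1-\eta')B_0$ and accuracy $\eta'=\eta/9$, where we may assume $\eta<1$. Lemmas 1(b) and 2 then give sample points in $A$ and $A'$ with $f_n\ge\lambda(1+u)-3\eta'\sigma=\lambda_n$.

Suppose $x,x'$ were connected in $G_n(\lambda_n-\tilde\epsilon)$. This level is at least $\lambda_0/2$, so its edges have length $O(r_0)$. The polygonal path from $x$ to $x'$ meets $S$ at some point $p$, and it starts outside $B(p,\rho)$. Since
$$\lambda_n-\tilde\epsilon\ \ge\ \lambda-\epsilon+2\eta\sigma/3,$$
all its vertices in $B(p,\rho)$ are $\eta/3$-deviant. The path thus has a run of deviant vertices of diameter at least $\rho/2$.

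Apply Lemma 4 with $\eta/3$. By (4), deviant points have $f_n\ge c$, so an edge between two of them is shorter than $Dr_0$. The whole run therefore lies in one island, which is impossible as $r_0\to0$. Hence $x$ and $x'$ lie in different nodes at level $\lambda_n$. ∎

### 5.2 Maintaining Connectedness

Fix $\eta>0$ and take $c,R$ from Lemma 4. A vertex $x$ of $G_n(\lambda)$ is *confined at level $\lambda$* if $f(x)\ge c$ and its CC in $G_n(\lambda)$ lies in $B(x,Rr_0)$.

The next lemma shows that confinement is the only obstacle to following a true path, and that the loss in level is an arbitrarily small fraction of $\sigma$.

**Lemma 5 (Connectedness).** *Whp the following holds for all $\lambda>0$. Let $x,x'$ be vertices of $G_n(\lambda)$, neither confined at level $\lambda$. If they are joined by a path $P$ in $\{f\ge\lambda+2\eta\sigma\}$, then they are connected in $G_n(\lambda)$.*

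*Proof.* First let $\lambda\le c/2$. By (4), all deviant points belong to $G_n(\lambda)$. By (2), so do all other sample points within $r(y)$ of a point $y\in P$. Lemma 1(c) applies.

Now let $\lambda>c/2$. Edges of $G_n(\lambda)$ have length at most $\theta_n\Lambda r_0\le Dr_0/4$. If $x$ lies in no island, put $x_1=p=x$. Otherwise, since $x$ is not confined, its CC contains an edge leaving the island. Let $x_1$ be an endpoint of that edge, and let $p$ be a point where the edge meets the boundary of the island. Define $x_1',p'$ in the same way from $x'$.

The points $p,p'$ are interior to no island. They are joined by a path inside the union of $P$ and the islands that $P$ meets. For each island in turn, replace the part of this path between its first and last visits by a path on the boundary sphere. This is possible because $d\ge2$, and the detour meets no other island. Finally attach the segments $x_1p$ and $p'x_1'$.

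The resulting path $P'$ stays within $O(r_0)$ of $P$, and at distance at least $3Dr_0/4$ from every deviant point. For $y\in P'$ we have $r(y)\le\Lambda r_0\le Dr_0/4$. So a sample point in $B(y,r(y))$ is not deviant, and by (2) it has $f_n\ge\lambda+\eta\sigma-o(\sigma)\ge\lambda$. Lemma 1(c) connects $x_1$ to $x_1'$, and hence $x$ to $x'$. ∎

#### 5.2.1 Pruning of Spurious Branches

Call $x\in\mathbf X$ *trapped* if $f_n(x)>\tilde\epsilon$ and $x$ is confined at level $f_n(x)-\tilde\epsilon$. A point that is not trapped is not confined at any lower level either.

**Lemma 6 (Trapped points).** *For every $\gamma>0$, whp at most $N^{1-t^2/\kappa^2+\gamma}$ points of $\mathcal Z_c$ lie within $r_0$ of a trapped point. In particular, if $t>\kappa$ then whp no point is trapped.*

*Proof.* Use Lemma 2 with radius $R+\theta+3$, a small accuracy $\eta'$, and a sufficiently small $\delta$. Let $x$ be trapped and within $r_0$ of $z$, and work in local coordinates at $z$. All $k$-NN radii in this window are $1+o(1)$.

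Let $\mathcal C$ be the CC of $x$ in $G_n(f_n(x)-t\sigma)$, and let $U$ be the open $\delta\theta_n$-neighborhood of its vertex set. We claim that every $y\in\mathcal M_\theta(U)$ is within $O(\delta)$ of a sample point $x''$ with
$$f_n(x'')<f_n(x)-t\sigma.\tag{5}$$

Indeed, $\delta\theta_n\le\operatorname{dist}(y,\mathcal C)\le\delta\theta_n+\theta$. Moving $y$ by $O(\delta)$ toward its nearest vertex of $\mathcal C$ brings this distance into $[\delta\theta_n,(1-2\delta)\theta_n]$. By Lemma 1(b) there is a sample point $x''$ within $\delta\theta_n/2$ of the new position. It is not in $\mathcal C$. It is within $(1-\delta)\theta_n$ of a vertex of $\mathcal C$, so the two are adjacent even in the mutual graph. Thus $x''$ has been deleted at this level, which is (5).

By Definition 2, translated to $x$, some probability measure $\nu$ on $\mathcal M_\theta(U)$ has $\|B_x-B_\nu\|\le\kappa$. Move each moat point to its $x''$, and then round $x$ and all the $x''$ to the net $T$. Since $\|B_y-B_w\|^2=O(|y-w|)$, we obtain $w_0\in T$ and a probability vector $(p_w)$ such that
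$$\varphi=B_{w_0}-\sum_{w\in T}p_wB_w\quad\text{has}\quad\|\varphi\|\le\kappa+O(\sqrt\delta)\le\kappa+\eta'.$$
By (5), Lemma 2 and $f(z)\le F$, we also have $\xi_z(\varphi)\ge t-2\eta'$.

Round $(p_w)$ to a fixed $\eta'$-net of the simplex in $\ell^1$. This changes $\|\varphi\|$ by at most $\eta'$ and $\xi_z(\varphi)$ by at most $2\eta'$. So $\xi_z(\varphi)\ge t-4\eta'$ for one of boundedly many fixed functions of norm at most $\kappa+2\eta'$. By (3), the expected number of such $z$ is at most
$$N^{1-(t-4\eta')^2/(\kappa+2\eta')^2+o(1)}.$$
Take $\eta'$ small and apply Markov's inequality. ∎

*Proof of the statement about nodes in Theorem 1(a).* Apply Lemmas 4–6 and (4) with $\eta/3$. Let $\lambda_n>\tilde\epsilon$ be the level of the two nodes. By (4), $\lambda\ge\lambda_n-(1+\eta/3)\sigma$, and so
$$\lambda-(t-1-\eta)\sigma\ \ge\ (\lambda_n-\tilde\epsilon)+2\eta\sigma/3 .$$
No point is trapped, so no vertex of either node is confined at level $\lambda_n-\tilde\epsilon$. If a CC of $\{f\ge\lambda-(t-1-\eta)\sigma\}$ met both nodes, Lemma 5 would connect them in $G_n(\lambda_n-\tilde\epsilon)$. They would then be the same node. ∎

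*Proof of the upper bounds on the number of leaves.* We may assume there are at least two leaves. Apply Lemmas 2 and 4–6 with a small $\eta<t/3$. Sort the tops $x$ into three kinds:

1. trapped tops;
2. tops with $f_n(x)-f(x)>(t-2\eta)\sigma$;
3. all other tops.

A top $x$ of the third kind lies in a CC of $\{f\ge f_n(x)-\tilde\epsilon+2\eta\sigma\}$. If two of these CCs intersected, Lemma 5 at the lower of the two levels would contradict (1). So there are at most $M(f)$ such tops.

If $t>\kappa$, Lemma 6 excludes the first kind. As $\kappa\ge1$, (4) excludes the second when $\eta$ is small. This completes part (a).

For part (b), note that tops of the first two kinds have $f\ge c$, so each is within $r_0$ of some $z\in\mathcal Z_c$. Each $z$ accounts for boundedly many tops. To see this, suppose two tops were within $\delta/4$ of the same net point. By Lemma 2, $f_n$ varies by at most $2\eta\sigma<\tilde\epsilon$ within $\delta$ of that point. Lemma 1(c), applied to the segment between the tops, then contradicts (1).

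Lemma 6 now bounds the number of tops of the first kind. A top of the second kind forces $\xi_z(B_w)\ge t-4\eta$ for some $w\in T$. By (3) and Markov's inequality, whp there are at most $N^{1-(t-4\eta)^2+\eta}$ of them. Since $\kappa\ge1$ and $\eta$ is arbitrary, the upper bound follows. ∎

### 5.3 Creating Spurious Branches

*Proof of the lower bound in Theorem 1(b).* By continuity of $\kappa_d$, we can choose $\theta'>\theta$ and $U\ni0$ so that
$$V=\min_{\nu\text{ on }\mathcal M_{\theta'}(U)}\|B_0-B_\nu\|^2$$
is arbitrarily close to $\kappa^2$. Choose $s>t$ close to $t$, with $s^2<V$.

Let $\psi=B_0-B_\nu$ attain the minimum. It is the element of least norm in a convex set, so $\langle\psi,B_0-B_y\rangle\ge V$ for every $y$ in the moat. Put $g=s\psi/V$ and $h(y)=\langle g,B_y\rangle$. Then $h$ is uniformly continuous, and
$$\|g\|^2=s^2/V<1,\qquad h(0)-h(y)\ge s\quad\text{on }\mathcal M_{\theta'}(U).$$

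Let $B(0,R)$ contain $U$ and its moat, and let $\eta'$ be small. Since $\sup f\to F$, (A.2) provides a ball of fixed radius on which $f\ge(1-\eta')F$. By Lemmas 2 and 3 with small $\delta$, whp there are $N^{1-s^2/V-o(1)}$ disjoint windows, centered in that ball, on which
$$\big|f_n(z+r(z)y)-f(z)(1+uh(y))\big|\le3\eta'\sigma\qquad(|y|\le R).$$

In each such window, Lemma 1(b) gives a sample point $x$ in $U$ at which $h\ge h(0)-\eta'$. Every sample point $x''$ in the moat then satisfies
$$f_n(x)-f_n(x'')\ \ge\ \big((1-\eta')(s-\eta')-6\eta'\big)\sigma\ >\ \tilde\epsilon .$$
So $G_n(f_n(x)-\tilde\epsilon)$ has no vertex in the moat. Its edges have local length at most $\theta+o(1)<\theta'$, so none of them leaves $U$.

The node of $x$ at level $f_n(x)$ therefore lies inside the window, and it contains a leaf. Since $s^2/V$ is arbitrarily close to $t^2/\kappa^2$, the bound follows. ∎

**Remark.** The assumption $d\ge2$ is needed. Let $d=1$, $\theta=0$, and let $f=F$ on an interval. Lemmas 1–3 still hold. Apply them with $g=\pm(1-\eta)B_0$ in alternating subintervals. This produces peaks and dips of size $(1-O(\eta))\sigma$, and edges of length $o(r_0)$ cannot jump a dip. So the number of leaves is unbounded for every $t<2$.

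### 5.4 Evaluating the Constant

*Proof of Theorem 3.* Expanding the square gives
$$\|B_0-B_\nu\|^2=1-2\int K(|y|)\,d\nu(y)+\iint K(|y-y'|)\,d\nu(y)\,d\nu(y').\tag{6}$$
The function $K$ is nonincreasing and convex, because $-K'(s)$ is proportional to $(1-s^2/4)_+^{(d-1)/2}$.

For a bounded open $U\ni0$, let $a(\omega)=\sup\{s:s\omega\in U\}$. Then $(a(\omega)+s)\omega\in\mathcal M_\theta(U)$ for all $s\in[0,\theta]$.

*(b)* Write $q(s)$ for the expression being maximized. If $U$ is the open ball of radius $s$, then (6) is convex and rotation invariant in $\nu$. The uniform measure on the sphere therefore minimizes it, with value $q(s)$. Hence $\kappa_d(0)^2\ge\max q$.

For general $U$ we use the inner product form of the inequality of Dunkl and Williams (1964). For unit vectors $\omega,\omega'$ and $a,a'\ge0$,
$$|a\omega-a'\omega'|^2-\Big(\frac{a+a'}2\Big)^2|\omega-\omega'|^2=(a-a')^2\Big(1-\frac{|\omega-\omega'|^2}4\Big)\ge0 .$$
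Monotonicity and convexity of $K$ then give
$$K(|a\omega-a'\omega'|)\le\tfrac12K(a|\omega-\omega'|)+\tfrac12K(a'|\omega-\omega'|).$$
Let $\nu$ be the law of $a(\omega)\omega$. Substituting in (6) yields $\|B_0-B_\nu\|^2\le\mathbb E\,q(a(\omega))\le\max q$.

*(a)* For $\theta<\theta'$ we have $\mathcal M_\theta(U)\subset\mathcal M_{\theta'}(U)$. Each point of the larger moat is within $\theta'-\theta$ of the smaller one, as we see by moving it toward $U$. Hence $0\le\kappa_d(\theta)-\kappa_d(\theta')\le C\sqrt{\theta'-\theta}$.

For the lower bound, let $U$ be the open ball of radius $2$. Then $B_\nu$ is supported in $\{1\le|y|\le3+\theta\}$ and $\langle B_\nu,1\rangle=1$. So $B_\nu$ is orthogonal to $B_0$, and Cauchy–Schwarz gives $\|B_\nu\|^2\ge1/((3+\theta)^d-1)$.

For the first upper bound, let $\theta>0$. Take $\nu$ to be the law of $(a(\omega)+S)\omega$, where $S$ is independent of $\omega$ with density $ds^{d-1}/\theta^d$ on $[0,\theta]$. This measure has density at most $1/(v_d\theta^d)$. Thus $0\le B_\nu\le\theta^{-d}$, and $\|B_0-B_\nu\|^2\le1+\|B_\nu\|^2\le1+\theta^{-d}$.

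For the second, $K(s|\omega-\omega'|)\le K(s)$ whenever $|\omega-\omega'|\ge1$. So $q(s)\le1+\mathbb P(|\omega-\omega'|<1)$. This probability is the measure of a cap of angular radius $\pi/3$, which is at most $\frac12\sin^{d-1}(\pi/3)$. Part (b) and monotonicity finish the proof. ∎

## Appendix

### A. Proof of Lemma 1

*(a)* Condition on $X_i=x$. We have $f_n(x)\ge\lambda$ exactly when the ball around $x$ of volume $k/(n\lambda)$ holds at least $k$ other points.

Suppose $f(x)\ge\eta\sigma/2$. By (2), $|f-f(x)|\le b=o(\sigma)$ on $B(x,2r(x))$. Put $\lambda_\pm=(f(x)\pm b)(1\pm Cu)$. The expected count is at most $k/(1+Cu)$ for $\lambda_+$, and at least $(1-1/n)k/(1-Cu)$ for $\lambda_-$. Since $ku^2\asymp\ln n$, Chernoff's bound gives $\lambda_-\le f_n(x)\le\lambda_+$ with probability $1-O(n^{-2})$ when $C$ is large.

If $f(x)<\eta\sigma/2$, the computation preceding (2) shows that the expected count for $\lambda=\eta\sigma$ is at most $(1/2+o(1))k$. So $f_n(x)<\eta\sigma$ with probability $1-O(n^{-2})$. A union bound over $i$ proves (a).

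*(b)* By (2), each such ball has mass $(1+o(1))(\delta\theta_n)^dk/n\gg\ln n/n$. With probability at least $1-1/n$, every ball of mass at least $Cd\ln n/n$ contains a sample point. This is the relative VC bound, in the form used by Kpotufe and von Luxburg (2011, Lemma 4 and the proof of Lemma 5).

*(c)* Choose $\delta'\le1/8$ with $\delta'\theta_n\le\delta$. Take points $y_j$ along $P$, including its ends, with consecutive distances at most $\theta_nr_0/8$. By (b), choose sample points $x_j\in B(y_j,\delta'\theta_nr(y_j))$, using the ends of $P$ as the first and last. By (2),
$$|x_j-x_{j+1}|\le(3/8+o(1))\,\theta_nr(y_j).$$
By (a) with $\eta=c/2$, both points have $f_n\le2f(y_j)$, so both have $k$-NN radius at least $r(y_j)/2$. They are therefore equal or adjacent in the mutual graph. ∎

### B. Proof of Lemma 2

The first bound follows from (3) and a union bound over $O(N)$ pairs $(z,w)$.

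For the second, consider the functions $\pm(\mathbf 1_{B(y,s)}-B_w)$ with $|y-w|\le2\delta$ and $|s-1|\le2\delta$. Their squared norms are $O(\delta)$. Restrict $(y,s)$ to a grid of mesh $1/k$. This leaves $O(Nk^{d+1})=N^{O(1)}$ choices of $(z,w,y,s)$, with an exponent that does not depend on $\delta$. For small $\delta$, (3) shows that whp $\xi_z$ is at most $\eta/4$ on all these functions.

Any ball $B(y,s)$ with $|y-w|\le\delta$ and $|s-1|\le\delta$ lies between two grid balls whose volumes differ by $O(1/k)=o(u)$. Its number of sample points is therefore within $\eta ku/2$ of $k\big(s^d+u\xi_z(B_w)\big)$.

This number is below $k$ when $s^d=1-u\xi_z(B_w)-2\eta u/3$. Since $ku\to\infty$, it is above $k+1$ when $s^d=1-u\xi_z(B_w)+2\eta u/3$. The local $k$-NN radius $s$ at $y$ lies between these two values. The claim follows from $f_n=f(z)s^{-d}$ and $u\to0$. ∎

### C. Proof of Lemma 3

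The given ball contains at least $c'N$ points of $\mathcal Z_c$ with disjoint windows, for some $c'>0$. Replace the sample by a Poisson process of intensity $nf$, so that these windows are independent.

The balls $B(w,1)$, $w\in T$, cut their union into finitely many cells $E_1,\dots,E_J$ of positive volume, up to a null set. Put $a_j=\langle\mathbf 1_{E_j},1\rangle$ and $g_j=\langle\mathbf 1_{E_j},g\rangle$. By (2), the cell counts in a window are independent Poisson variables with means $ka_j+o(ku)$.

By Stirling's formula, the $j$-th count takes each integer value within $\sqrt k$ of $ka_j+kug_j$ with probability at least $k^{-1/2}N^{-g_j^2/a_j-o(1)}$. Since $\sqrt k=o(ku)$, summing over these values gives
$$\mathbb P\big(|\xi_z(\mathbf 1_{E_j})-g_j|\le\eta/J\big)\ge N^{-g_j^2/a_j-o(1)}.$$
By Cauchy–Schwarz, $\sum_jg_j^2/a_j\le\|g\|^2$. So each window has the required property with probability at least $N^{-\|g\|^2-o(1)}$.

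By Chernoff's bound, at least $N^{1-\|g\|^2-o(1)}$ windows have it, except with probability $\exp(-N^{c''})$ for some $c''>0$. Conditioning the process to have exactly $n$ points recovers the i.i.d. sample, and multiplies this failure probability by at most $O(\sqrt n)$. ∎
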